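\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\ind}{\mathbf{1}}

\title{When Metric Entropy Suffices for\\ User-Level Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
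\maketitle

\begin{abstract}
Under local differential privacy, $n$ users who know a parameter exactly can report it to an accuracy set by the metric entropy of the parameter space. Kent, Berrett and Yu asked for a general procedure with a guarantee of the same kind when each user has only $T$ observations. Each user then knows the parameter up to some error $r$, and the users' votes scatter over many neighbouring candidates.

We determine, for every metric loss and every $T$, when their bound survives with $r$ inflated by a constant factor. For sequentially interactive mechanisms it does if and only if the parameter space contains no expander whose radius is much larger than its step length. For non-interactive mechanisms it does if and only if, at each scale, a map into Hilbert space separates near pairs from far pairs. For a Banach space this is coarse embeddability into Hilbert space. Thus the bound holds without interaction for Euclidean, Hellinger and total variation losses, holds only with interaction for $L_p$ losses with $2<p<\infty$, and fails for the supremum norm.

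The differences can be exponential. We give three spaces with metric entropy of the same order $L$. On the first, $O(L)$ non-interactive users suffice. On the second, $O(L)$ interactive users suffice but $e^{\Omega(L)}$ non-interactive users are needed. On the third, $e^{\Omega(L)}$ users are needed even with interaction.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the local model of differential privacy, each person randomises their data before anyone else sees them \citep{KLNRS,DJW}. The \emph{user-level} version of the model lets each of $n$ users hold $T$ observations and protects all $T$ at once. It has been studied problem by problem, for means \citep{Girgis}, discrete distributions \citep{ALS}, convex optimisation \citep{BassilySun}, regression and classification \citep{Zhao}, and uniformity testing \citep{CGS}. A typical estimator first localises the parameter to about the accuracy of a single user, working one co-ordinate at a time, and then refines it.

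\citet{KBY} identified a limit common to all estimation problems. Let $N(\Delta)$ be the covering number of the parameter space $(\Theta,\rho)$, let $\Phi\circ\rho$ be the loss and let $\alpha\le1$ be the privacy parameter. They showed that, however large $T$ is, accuracy $\Delta$ requires $n\alpha^2\gtrsim\log N(2\Delta)$. For $T=\infty$, meaning that the users know the parameter, they showed that a private vote over a cover has risk at most
\begin{equation}\label{eq:KBY}
\Phi(\Delta)+\Phi(\diam\Theta)\,N(\Delta)\,e^{-n\alpha^2/20}.
\end{equation}
In three examples they found a phase transition in $T$, beyond which the minimax rate is essentially this entropy floor. Their concluding section asks for a general finite-$T$ procedure with an upper bound governed by the metric entropy, and suggests that the entropy would then determine the fundamental limits. It also names the obstacle. Users with finite samples vote for different candidates, and in high dimension no candidate need receive a noticeable share.

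We answer this question for all metrics. Whether such a procedure exists depends on a property of the loss that covering numbers do not detect, and the property is different with and without interaction.

The closest general results avoid split votes by making the users agree exactly. \citet{GKM} and \citet{Bun} do this by correlated sampling, at the price of a polynomial increase in the number of observations per user. We allow no such increase. Combining estimates that are merely close is the aggregation step of \citet{NRS}. In the local model it was studied for Euclidean space by \citet{NS}, using locality-sensitive hashing. For the central model, \citet{GKKMMZ} give general user-level methods. Geometric descriptions of a different task, the estimation of linear statistics, appear in \citet{LNRW} for statistical queries and in \citet{ENU} for non-interactive local privacy.

The two properties that we find are familiar in metric geometry. Expanders obstruct embeddings into normed spaces \citep{Matousek,Naor}, and \citet{ANNRW} use their absence to build data-dependent partitions for nearest neighbour search. \citet{AKR} show that threshold maps into Hilbert space describe the norms that can be sketched. \citet{AT} study spaces that contain no expanders and yet do not embed into Hilbert space. Our results show that these properties are necessary and sufficient for a statistical guarantee, and that the gap between them corresponds to the benefit of interaction.

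\subsection{General Setup}\label{sec:setup}

Throughout, $\alpha\in(0,1]$ and $(\Theta,\rho)$ is a totally bounded metric space. A \emph{model on $\Theta$} is a family $\mathcal P$ of distributions together with a functional $\theta:\mathcal P\to\Theta$. Users $1,\dots,n$ hold independent samples from $P^{\otimes T}$ for an unknown $P\in\mathcal P$. User $i$ releases $Z_i\sim Q_i(\cdot\mid x,Z_{1:i-1})$, where $x$ is their whole sample. We require
\[
Q_i(E\mid x,z_{1:i-1})\le e^\alpha Q_i(E\mid x',z_{1:i-1})
\]
for all measurable $E$, all samples $x,x'$ and all histories $z_{1:i-1}$. Such a mechanism is \emph{sequentially interactive}. It is \emph{non-interactive} if no $Q_i$ depends on the history. Estimators $\hat\theta=\hat\theta(Z_{1:n})$ take values in $\Theta$. As in \citet{KBY}, for non-decreasing $\Phi$ with $\Phi(0)=0$ we write
\[
\mathcal R_{n,T,\alpha}(\Phi\circ\rho)=\inf_{Q}\inf_{\hat\theta}\sup_{P\in\mathcal P}\E\,\Phi\{\rho(\hat\theta,\theta(P))\},
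\]
and $\mathcal R_{T,1,\infty}$ for the non-private minimax risk with $T$ observations.

A general bound must depend on how informative $T$ observations are. We call a model \emph{$(r,T)$-accurate} if some non-private estimator $\tilde\theta$ based on $T$ observations satisfies
\[
\sup_{P\in\mathcal P}\E_{P^{\otimes T}}\,\rho(\tilde\theta,\theta(P))\le r .
\]
The best guarantee that can be given in terms of $\Theta$ and $r$ is described by
\begin{equation}\label{eq:delta}
\delta_{n,T,\alpha}(r,R)=\sup_{(r,T)\text{-accurate models}}\ \inf_Q\inf_{\hat\theta}\sup_{P\in\mathcal P}\Prob\{\rho(\hat\theta,\theta(P))>R\}.
\end{equation}
We write $\delta^{\NI}_{n,T,\alpha}$ when $Q$ must be non-interactive. The mechanism in \eqref{eq:delta} may depend on the model and may use the raw observations, so lower bounds on $\delta_{n,T,\alpha}$ are not confined to voting procedures.

\begin{definition}\label{def:law}
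A family of spaces \emph{obeys the entropy law} if there are $A,a>0$ such that, for every $\Theta$ in the family and all $r,n,T,\alpha$,
\begin{equation}\label{eq:law}
\delta_{n,T,\alpha}(r,Ar)\le N(r)\,e^{-an\alpha^2}.
\end{equation}
It obeys the law \emph{non-interactively} if the same holds for $\delta^{\NI}_{n,T,\alpha}$. A Banach space, or any other metric space, obeys the law if the family of its totally bounded subsets does.
\end{definition}

The law is the finite-$T$ form of \eqref{eq:KBY}. Indeed, \eqref{eq:law} gives
\begin{equation}\label{eq:risk}
\mathcal R_{n,T,\alpha}(\Phi\circ\rho)\le\Phi(Ar)+\Phi(\diam\Theta)\,N(r)\,e^{-an\alpha^2}
\end{equation}
for every $(r,T)$-accurate model and every $\Phi$. Taking $\Phi=\ind\{\cdot>Ar\}$ in \eqref{eq:risk} gives back \eqref{eq:law}.

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:int} we bound $\delta_{n,T,\alpha}$ from above and below on an arbitrary metric space, in terms of the largest expander that the space contains. The upper bound comes from one general procedure. The lower bound holds for every $T$.
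\item In Section~\ref{sec:ni} we do the same for non-interactive mechanisms, in terms of maps into Hilbert space.
\item In Section~\ref{sec:law} we deduce necessary and sufficient conditions for the entropy law and check them for standard losses. We then show that, for these losses, the entropy floor is attained once a single user could reach it without privacy. This covers every class of distributions with polynomial Hellinger entropy. It also removes the logarithmic factors and the interaction from the large-$T$ density estimation bound of \citet{KBY}.
\item In Section~\ref{sec:sep} we construct spaces with the same entropy, up to constants, on which the required numbers of users differ exponentially.
\end{itemize}
All proofs are in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The closed ball is $B(x,R)$, and $N(r)$ is the least number of balls of radius $r$, centred in $\Theta$, that cover $\Theta$. The integral of $h$ against a measure $\mu$ is $\mu h$ or $\mu(h)$. The Hamming weight of $x\in\mathbb F_2^L$ is $|x|$. The symbols $\lesssim$ and $\asymp$ hide constant factors. We fix
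\[
C_0=10^5,\qquad c_0=2^{-21},
\]
and make no attempt to optimise them. Let $\kappa=(e^\alpha+1)/(e^\alpha-1)\le3/\alpha$. For $w\in[-1,1]$, the randomised response $\RR(w)$ equals $\pm\kappa$ with probabilities $(1\pm w/\kappa)/2$. It has mean $w$ and is $\alpha$-private as a function of $w$.

\section{Sequentially Interactive Mechanisms}\label{sec:int}

\begin{definition}\label{def:exp}
An \emph{$(\varepsilon,R)$-expander} in $\Theta$ is a finitely supported probability measure $\pi$ on $\Theta$, with a $\pi$-reversible Markov kernel $K$ on its support, such that
\begin{itemize}
\item[(E1)] $K(x,y)=0$ whenever $\rho(x,y)>\varepsilon$;
\item[(E2)] $\Var_\pi(Kh)\le\Var_\pi(h)/4$ for every function $h$;
\item[(E3)] $\pi(B(x,R))\le1/2$ for every $x\in\Theta$.
\end{itemize}
The \emph{expansion radius} $\Xi(\varepsilon)$ is the supremum of the $R\ge0$ for which $\Theta$ contains an $(\varepsilon,R)$-expander, and is zero if there is none.
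\end{definition}

An expander is thus a random walk that takes short steps and forgets its start quickly, although its stationary law is spread out. The function $\Xi$ is non-decreasing.

\begin{theorem}\label{thm:int}
For every $\Theta$, $r>0$, $n$, $T$ and $\alpha\in(0,1]$, the following hold.

(i) We have
\[
\delta_{n,T,\alpha}\big(r,\,3\,\Xi(C_0r)+C_0r\big)\le N(r)\,e^{-c_0n\alpha^2}.
\]

(ii) For every integer $t\ge1$ and every $0\le R<\Xi(r/(2t))$, we have
\[
\delta_{n,T,\alpha}(r,R)\ge\tfrac14\exp\big(-2\cdot4^{-t}\,n\alpha^2\big).
\]
\end{theorem}

The best accuracy available with an error exponent of order $\alpha^2$ is therefore $\Xi(r)$, up to constant factors inside and outside $\Xi$ and an additive term $O(r)$. Part (ii) also applies at constant confidence. If $4^t\ge n\alpha^2$, then every $R<\Xi(r/(2t))$ is exceeded with probability at least $1/30$.

\subsection{Estimation Procedure}\label{sec:intproc}

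Let $S$ be an $r$-net of size $N(r)$ and let $\theta^*$ be a point of $S$ nearest to $\theta(P)$. User $i$ computes $\tilde\theta$ and rounds it to a nearest point $X_i\in S$. Then $\E\rho(X_i,\theta^*)\le3r$, so Markov's inequality gives
\begin{equation}\label{eq:close}
\Prob\{\rho(X_i,\theta^*)>u\}\le\eta,\qquad\text{where } u=768r,\quad\eta=1/256 .
\end{equation}
Set $R=\Xi(128u)+u$, so that $\Theta$ contains no $(128u,R)$-expander. Call a probability measure $\pi$ on $S$ \emph{spread} if $\pi(B(x,R))\le1/4$ for all $x\in\Theta$.

The statistician keeps a weight on each candidate in $S$. The next lemma turns the absence of expanders into a useful one-bit question whenever the weights are spread.

\begin{lemma}\label{lem:query}
For every spread $\pi$ there are a function $b:S\to[-1,1]$ and a finitely supported law on pairs of functions $a:S\to[-1,1]$, $f:S\to\{-1,1\}$, such that
\[
\pi(a)=0\ \text{ always},\qquad\pi(b)\ge\tfrac1{16},\qquad\E\{a(\theta)f(x)\}\ge b(\theta)\ \text{ whenever }\rho(x,\theta)\le u .
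\]
\end{lemma}

Suppose that each candidate $\theta$ is awarded the score $a(\theta)f(X_i)-b(\theta)$. The true candidate loses almost nothing on average, wherever in $B(\theta^*,u)$ the user's estimate falls. The $\pi$-average candidate loses at least $1/16$. No two users need to agree for this to work. When the weights are not spread, some ball is heavy and the user is asked to confirm it. Algorithm~\ref{alg:int} combines the two cases. It is $\alpha$-private because the data enter only through $\RR$.

\begin{algorithm}[H]
\caption{\textsc{InteractiveLocate}$(S,u,R,\alpha)$}\label{alg:int}
\begin{algorithmic}[1]
\State Let $\lambda=\alpha^2/1024$ and let $\pi_1$ be uniform on $S$.
\For{$i=1,\dots,n$}
\If{$\pi_i$ is spread}
\State Take $b_i$ and the law of $(a_i,f_i)$ from Lemma~\ref{lem:query}. User $i$ draws $(a_i,f_i)$ and publishes it.
\Else
\State Choose a \emph{centre} $y_i\in\Theta$ with $\pi_i(B(y_i,R))>1/4$.
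\State Let $a_i=b_i=\ind_{B(y_i,R)}$ and $f_i=2\cdot\ind_{B(y_i,R+u)}-1$.
\EndIf
\State User $i$ publishes $Y_i=\RR(f_i(X_i))$.
\State Let $g_i=a_iY_i-b_i$ and $\pi_{i+1}\propto\pi_i\,e^{\lambda g_i}$.
\EndFor
\State \Return a centre within $2(R+2u)$ of the centres of more than $n/2$ rounds, or any point if none exists.
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

The analysis uses only \eqref{eq:close} and the independence of the users. They may therefore have different distributions and sample sizes, provided that their estimates are close to a common point. Combining a minimax argument with exponential weights is a known method for statistical queries \citep{Feldman}. The step specific to our problem is the extraction of a metric expander from the failure of every query.

In the central model the geometry plays no part. There the exponential mechanism \citep{MT}, with the score $\#\{i:\rho(X_i,\theta)\le u\}$, attains error $O(r)$ on every space once $n\alpha$ is a large multiple of $\log(2N(r))$.

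For $T=1$, the lower bound gives each user the position of the walk $t$ steps after it leaves the true parameter. Giving the user $T$ independent positions would not prove the bound for larger $T$, since two positions may already identify the starting point. We instead split many positions into additive secret shares, in such a way that $T$ observations open exactly one of them.

\section{Non-Interactive Mechanisms}\label{sec:ni}

\begin{definition}\label{def:hil}
For $k\ge2$, the \emph{Hilbert radius} $\Gamma_k(\varepsilon)$ is the infimum of the $R>0$ such that every finite $S\subseteq\Theta$ admits a map $F:S\to\ell_2$ with
\[
\|F(x)-F(y)\|_2\le1\ \text{ if }\rho(x,y)\le\varepsilon,\qquad\|F(x)-F(y)\|_2\ge k\ \text{ if }\rho(x,y)>R.
\]
\end{definition}

These maps are a variant of the threshold maps of \citet{AKR}.

\begin{theorem}\label{thm:ni}
For every $\Theta$, $r>0$, $n$, $T$ and $\alpha\in(0,1]$, the following hold.

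(i) We have
\[
\delta^{\NI}_{n,T,\alpha}\big(r,\,\Gamma_2(C_0r)+C_0r\big)\le N(r)\,e^{-c_0n\alpha^2}.
\]

(ii) For every $k\ge2$, every integer $t\ge1$ and every $0<R<\Gamma_k(r/(2t))/2$, we have
\[
\delta^{\NI}_{n,T,\alpha}(r,R)\ge\tfrac14\exp\big(-4k^2n\alpha^2/t\big).
\]
\end{theorem}

The lower bound starts from the duality between Hilbert embeddings and Poincar\'e inequalities \citep{Ostrovskii,Tessera}. It then runs a random walk on the near pairs to turn the inequality into a statistical model.

\subsection{Estimation Procedure}

Keep $S$, $X_i$ and $u$ from Section~\ref{sec:intproc}, and now set $R=\Gamma_2(u)+u$. Let $F:S\to\mathbb R^{|S|}$ be a map as in Definition~\ref{def:hil} with $\varepsilon=u$ and $k=2$. Algorithm~\ref{alg:ni} estimates the mode of a kernel-smoothed vote, using the random features of \citet{RR}.

\begin{algorithm}[H]
\caption{\textsc{NonInteractiveLocate}$(S,F,\alpha)$}\label{alg:ni}
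\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
\State User $i$ draws $\xi_i\sim\mathcal N(0,I)$ and $\psi_i\sim\mathrm{Unif}[0,2\pi]$, and sets $f_i(x)=\cos(\langle\xi_i,F(x)\rangle+\psi_i)$.
\State User $i$ publishes $\xi_i$, $\psi_i$ and $Y_i=\RR(f_i(X_i))$.
\EndFor
\State \Return a maximiser over $\theta\in S$ of $\sum_{i=1}^nY_if_i(\theta)$.
\end{algorithmic}
\end{algorithm}

\section{The Entropy Law}\label{sec:law}

\subsection{Characterisation}

A map $F$ between metric spaces is a \emph{coarse embedding} if the distance between $F(x)$ and $F(y)$ lies between $\omega_-(\rho(x,y))$ and $\omega_+(\rho(x,y))$, for finite non-decreasing functions $\omega_\pm$ that tend to infinity.

\begin{theorem}\label{thm:char}
Consider any family of totally bounded metric spaces.

(i) It obeys the entropy law if and only if $\sup_{\Theta,\varepsilon}\Xi(\varepsilon)/\varepsilon<\infty$. For $a=c_0$, the best constant $A$ satisfies $1+A\asymp1+\sup_{\Theta,\varepsilon}\Xi(\varepsilon)/\varepsilon$.

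(ii) It obeys the law non-interactively if and only if $\sup_{\Theta,\varepsilon}\Gamma_2(\varepsilon)/\varepsilon<\infty$.

(iii) A Banach space obeys the law non-interactively if and only if it embeds coarsely into a Hilbert space.
\end{theorem}

The proof shows that the conditions remain necessary if \eqref{eq:law} is required for only one pair $(T,\alpha)$, and with $N(r)$ replaced by any quantity that does not depend on $n$.

The radii can be bounded by standard geometric arguments. Parts (ii) and (iii) below are versions of inequalities of \citet{Matousek} and \citet{Naor}.

\begin{proposition}\label{prop:radii}
The following hold for all $\varepsilon>0$, with absolute constants.

(i) If $\Theta\subset L_p$ with $1\le p\le2$, then $\Gamma_2(\varepsilon)\le4\varepsilon$. This includes the Euclidean, Hellinger and total variation metrics.

(ii) If $\Theta\subset L_p$ with $2\le p<\infty$, then $\Xi(\varepsilon)\le8\lceil p\rceil\varepsilon$.

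(iii) If $\Theta$ lies in a $d$-dimensional normed space, then $\Xi(\varepsilon)\lesssim\varepsilon\log(2d)$ and $\Gamma_2(\varepsilon)\le2\sqrt d\,\varepsilon$.

(iv) For every $\Theta$, we have $\Gamma_2(\varepsilon)\lesssim\varepsilon\log(2N(\varepsilon))$.
\end{proposition}

For $p>2$, the space $\ell_p$ does not embed coarsely into a Hilbert space \citep{JR}. Hence, for $2<p<\infty$, it obeys the entropy law but does not obey it non-interactively. Table~\ref{tab:1} collects the resulting factors. Their sharpness is shown in Section~\ref{sec:sepdisc}.

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\hline\hline
Loss & Sequentially interactive & Non-interactive\\\hline
$L_p$ with $1\le p\le2$; Hellinger; total variation & $1$ & $1$\\
$L_p$ with $2<p<\infty$ & $p$ & unbounded\\
Norms on $\mathbb R^d$ & $\log d$ & at most $\sqrt d$\\
Metrics with $N(r)\le N$ & $\log N$ & $\log N$\\\hline
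\end{tabular}
\caption{Order of the best factor $A$ in \eqref{eq:law} with $a=c_0$, in the worst case over each class of losses.}\label{tab:1}
\end{table}

\subsection{Application to Phase Transitions}

\begin{corollary}\label{cor:np}
Suppose that $\Theta=\theta(\mathcal P)$ lies in a space obeying the entropy law, and that $\log N(r)\asymp r^{-1/\beta}$ as $r\to0$ for some $\beta>0$. For all $T$ and all sufficiently large $n\alpha^2$,
\[
(n\alpha^2)^{-2\beta}\lesssim\mathcal R_{n,T,\alpha}(\rho^2)\lesssim\mathcal R_{T,1,\infty}(\rho^2)+(n\alpha^2)^{-2\beta},
\]
with constants independent of $n$, $T$ and $\alpha$. The upper bound is attained non-interactively if the law holds non-interactively.
\end{corollary}

\noindent\textbf{General classes of distributions.} Let $\theta(P)=P$ and let $\rho$ be the Hellinger distance. For any class, $\mathcal R_{T,1,\infty}(\rho^2)\lesssim\inf_r\{r^2+\log(2N(r))/T\}$ \citep{Birge}. Hence every class with $\log N(r)\asymp r^{-1/\beta}$ satisfies
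\begin{equation}\label{eq:floor}
\mathcal R_{n,T,\alpha}(\rho^2)\asymp(n\alpha^2)^{-2\beta}\qquad\text{for all }T\ge(n\alpha^2)^{2\beta+1},
\end{equation}
and no interaction is needed. Here the entropy alone gives the large-$T$ rate and a value of $T$ by which it is reached.

\medskip\noindent\textbf{Sobolev densities.} For the $\beta$-smooth densities of \citet{KBY} under $L_2$ loss, $\log N(r)\asymp r^{-1/\beta}$ and $\mathcal R_{T,1,\infty}\lesssim T^{-2\beta/(2\beta+1)}$ \citep[e.g.][]{Tsybakov}. So \eqref{eq:floor} holds, again non-interactively. The upper bound in their Theorem~9 is interactive and has an extra factor $\{\log(n\alpha^2)\}^{2\beta+3}$. Their lower bound $(nT\alpha^2)^{-2\beta/(2\beta+2)}$ shows that the floor is not reached when $T\ll(n\alpha^2)^{2\beta+1}$. The phase transition is thus located up to a constant factor.

\medskip\noindent\textbf{Sparse means.} The same procedure applies to parametric problems.

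\begin{corollary}\label{cor:sparse}
Let $\mathcal P$ consist of the distributions on $[-1,1]^d$ whose mean $\theta(P)$ has at most $s$ non-zero entries. There are absolute constants $C,c>0$ such that, if $n\alpha^2\ge Cs\log(ed/s)$, then a non-interactive mechanism attains
\[
\sup_{P\in\mathcal P}\E\|\hat\theta-\theta(P)\|_2^2\lesssim\frac{s\log(ed/s)}T+s\,e^{-cn\alpha^2/s}.
\]
\end{corollary}

The corresponding procedure in Theorem~7 of \citet{KBY} is interactive, assumes $n\alpha^2\gtrsim s\log(ed)$, and has first term $s\log(dnT\alpha^2)/T$.

\section{Exponential Separations}\label{sec:sep}

The necessity in Theorem~\ref{thm:char} is proved through error exponents. We now show that the obstructions can also be severe at constant confidence.

\begin{theorem}\label{thm:sep}
There are absolute constants $C_1,c_1>0$ with the following property. For every large integer $L$ there are metric spaces $\Theta_1,\Theta_2,\Theta_3$ of diameter at most $L$, each satisfying
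\[
c_1L\le\log N(r)\le L\qquad\text{for all }0<r\le c_1L,
\]
such that the following hold for all $\varepsilon>0$, $r\ge2$, $n$, $T$ and $\alpha\in(0,1]$.

(i) On $\Theta_1$, we have $\Gamma_2(\varepsilon)\le4\varepsilon$.

(ii) On $\Theta_2$, we have $\Xi(\varepsilon)\le C_1\varepsilon$, but $\delta^{\NI}_{n,T,\alpha}(r,c_1L)\ge\frac14\exp(-4n\alpha^2e^{-c_1r})$.

(iii) On $\Theta_3$, there is a $(C_1,c_1L)$-expander, and $\delta_{n,T,\alpha}(r,c_1L)\ge\frac14\exp(-4n\alpha^2e^{-c_1r})$.
\end{theorem}

Take $r=\zeta L$ for a small constant $\zeta$, so that each user alone can estimate the parameter to a small fraction of the diameter. On $\Theta_1$, Theorem~\ref{thm:ni} gives error $O(\zeta L)$ with $O(L/\alpha^2)$ non-interactive users. On $\Theta_2$, Theorem~\ref{thm:int} gives the same with interaction. Without it, $e^{\Omega(\zeta L)}/\alpha^2$ users are needed even for error $c_1L$ with probability $9/10$. On $\Theta_3$, this many are needed with interaction too. The metric entropy and the accuracy of one user therefore do not determine the worst-case number of users, even up to a polynomial.

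\subsection{Discussion}\label{sec:sepdisc}

All three spaces are quotients of the Hamming cube. The first is the cube itself, and the third is the quotient studied by \citet{KN}. The second is a double cover of the space of syndromes of an expander code \citep{SS}. The syndrome determines the parameter up to one bit, and interaction lets the statistician ask about that bit after the syndrome has been approximately located. This follows the pattern of the relative expanders of \citet{AT}, but our use of it requires the diameter and the entropy to be of the same order. The proof uses the clustering of approximate codewords, as in \citet{ABN}.

Exponential gains from interaction in the local model are known for learning problems \citep{KLNRS,DF}. In Theorem~\ref{thm:sep} the gain occurs although every user can already solve the problem alone.

The space $\Theta_3$ also shows that the factors $p$, $\log d$ and $\log N$ in Table~\ref{tab:1} are sharp. By Theorem~\ref{thm:char}(i) it needs $A\gtrsim L$. It has at most $2^L$ points, so the map $x\mapsto\rho(x,\cdot)$ embeds it isometrically into $\ell_\infty^d$ with $d=2^L$, and into $\ell_p^d$ with distortion at most $2$ when $p\ge L$. In particular the law fails for the supremum and operator norms. It also fails for the quadratic Wasserstein distance on $\mathbb R^3$, into which the square root of every finite metric embeds with distortion at most $2$ \citep{ANN}.

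\section{Conclusions}

The voting bound of \citet{KBY} extends to finite $T$ exactly when the parameter space is free of expanders in the sense of Theorem~\ref{thm:char}. It extends without interaction exactly when the space has threshold maps into Hilbert space. For $L_p$ losses with $p<\infty$ and for Hellinger loss, this confirms that the entropy governs the large-$T$ regime. For general losses it need not.

Our guarantees are stated in terms of one user's error. They do not give the smaller errors that averaging can produce before the phase transition, which depend on further features of the model, such as bias. Both procedures search over a net and are not computationally efficient. We have also restricted attention to $\alpha\le1$ and to mechanisms in which each user speaks once.

Two questions remain open. We do not know how many rounds of interaction the entropy law needs on a space without expanders. Nor do we know whether the exponential separation in Theorem~\ref{thm:sep}(ii) can occur inside $\ell_p$ for a fixed $p>2$.

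\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2023)]{ALS} J.~Acharya, Y.~Liu and Z.~Sun. Discrete distribution estimation under user-level local differential privacy. \emph{AISTATS}, 2023.
\bibitem[Andoni et~al.(2015)]{AKR} A.~Andoni, R.~Krauthgamer and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{STOC}, 2015.
\bibitem[Andoni et~al.(2018a)]{ANN} A.~Andoni, A.~Naor and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2018.
\bibitem[Andoni et~al.(2018b)]{ANNRW} A.~Andoni, A.~Naor, A.~Nikolov, I.~Razenshteyn and E.~Waingarten. Data-dependent hashing via nonlinear spectral gaps. \emph{STOC}, 2018.
\bibitem[Anshu et~al.(2023)]{ABN} A.~Anshu, N.~Breuckmann and C.~Nirkhe. NLTS Hamiltonians from good quantum codes. \emph{STOC}, 2023.
\bibitem[Arzhantseva and Tessera(2015)]{AT} G.~Arzhantseva and R.~Tessera. Relative expanders. \emph{Geom. Funct. Anal.}, 2015.
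\bibitem[Bassily and Sun(2023)]{BassilySun} R.~Bassily and Z.~Sun. User-level private stochastic convex optimization with optimal rates. \emph{ICML}, 2023.
\bibitem[Birg\'e(1983)]{Birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.
\bibitem[Bourgain(1985)]{Bourgain} J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 1985.
\bibitem[Bun et~al.(2023)]{Bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem[Canonne et~al.(2025)]{CGS} C.~Canonne, A.~Gentle and V.~Singhal. Uniformity testing under user-level local privacy. arXiv:2510.18379, 2025.
\bibitem[Daniely and Feldman(2019)]{DF} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
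\bibitem[Duchi et~al.(2018)]{DJW} J.~Duchi, M.~Jordan and M.~Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem[Edmonds et~al.(2020)]{ENU} A.~Edmonds, A.~Nikolov and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.
\bibitem[Feldman(2017)]{Feldman} V.~Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017.
\bibitem[Ghazi et~al.(2021)]{GKM} B.~Ghazi, R.~Kumar and P.~Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.
\bibitem[Ghazi et~al.(2023)]{GKKMMZ} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka and C.~Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500, 2023.
\bibitem[Girgis et~al.(2022)]{Girgis} A.~Girgis, D.~Data and S.~Diggavi. Distributed user-level private mean estimation. \emph{ISIT}, 2022.
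\bibitem[Johnson and Randrianarivony(2006)]{JR} W.~Johnson and N.~Randrianarivony. $\ell_p$ $(p>2)$ does not coarsely embed into a Hilbert space. \emph{Proc. Amer. Math. Soc.}, 2006.
\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem[Kent et~al.(2024)]{KBY} A.~Kent, T.~B.~Berrett and Y.~Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.
\bibitem[Khot and Naor(2006)]{KN} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 2006.
\bibitem[Levin and Peres(2017)]{LP} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, 2nd edition. AMS, 2017.
\bibitem[Li et~al.(2019)]{LNRW} J.~Li, A.~Nikolov, I.~Razenshteyn and E.~Waingarten. On mean estimation for general norms with statistical queries. \emph{COLT}, 2019.
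\bibitem[Matou\v{s}ek(1997)]{Matousek} J.~Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.}, 1997.
\bibitem[McSherry and Talwar(2007)]{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Naor(2021)]{Naor} A.~Naor. An average John theorem. \emph{Geom. Topol.}, 2021.
\bibitem[Nissim et~al.(2007)]{NRS} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem[Nissim and Stemmer(2018)]{NS} K.~Nissim and U.~Stemmer. Clustering algorithms for the centralized and local models. \emph{ALT}, 2018.
\bibitem[Ostrovskii(2009)]{Ostrovskii} M.~Ostrovskii. Coarse embeddability into Banach spaces. \emph{Topology Proc.}, 2009.
\bibitem[Rahimi and Recht(2007)]{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
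\bibitem[Schoenberg(1938)]{Schoenberg} I.~Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 1938.
\bibitem[Sipser and Spielman(1996)]{SS} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 1996.
\bibitem[Tessera(2009)]{Tessera} R.~Tessera. Coarse embeddings into a Hilbert space, Haagerup property and Poincar\'e inequalities. \emph{J. Topol. Anal.}, 2009.
\bibitem[Tsybakov(2009)]{Tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhao et~al.(2024)]{Zhao} P.~Zhao, L.~Shen, R.~Fan, Q.~Li, H.~Wu, J.~Wu and Z.~Liu. Learning with user-level local differential privacy. arXiv:2405.17079, 2024.
\end{thebibliography}

\appendix
\section*{Appendices}
Appendices~\ref{app:upper} and \ref{app:lower} prove the upper and lower bounds of Theorems~\ref{thm:int} and \ref{thm:ni}. Appendices~\ref{app:law} and \ref{app:sep} prove the results of Sections~\ref{sec:law} and \ref{sec:sep}.

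\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Preliminary Results}

We use Cheeger's inequality \citep[Chapter~13]{LP} in the following form. Suppose that a finite reversible chain, started from its stationary law conditioned on $B$, leaves $B$ in one step with probability at least $\phi$, for every non-empty $B$ of mass at most $1/2$. Then its second largest eigenvalue is at most $1-\phi^2/2$.

\begin{lemma}\label{lem:extract}
Let $\pi$ be a probability measure on a finite $S\subseteq\Theta$ with $\pi(B(x,R))\le1/4$ for all $x\in\Theta$. For $\theta\in S$, let $\mu_\theta$ be a probability measure on $S\cap B(\theta,u)$. Suppose that
\begin{equation}\label{eq:noquery}
\sum_{\theta\in S}\pi(\theta)\,a(\theta)\,\mu_\theta(f)\le\tfrac1{16}
\end{equation}
for all $a,f:S\to[-1,1]$ with $\pi(a)=0$. Then $\Theta$ contains a $(128u,R)$-expander.
\end{lemma}

\begin{proof}
\textbf{Step 1: Large Sets Expand.} Draw $U\sim\pi$ and $X\sim\mu_U$, and let $V$ be a conditionally independent copy of $U$ given $X$. Then $(U,V)$ is exchangeable and $\rho(U,V)\le2u$. Write $w(E,E')=\Prob(U\in E,V\in E')$. Taking $a=\ind_E-\pi(E)$ and $f(x)=\Prob(V\in E\mid X=x)$ in \eqref{eq:noquery} gives $w(E,E)-\pi(E)^2\le1/16$. Equivalently,
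\[
w(E,E^c)\ge\pi(E)\{1-\pi(E)\}-\tfrac1{16}.
\]
Call a subset $E$ of the support of $\pi$ \emph{sparse} if $w(E,E^c)\le\pi(E)/4$. Since $p(3/4-p)>1/16$ for $p\in[1/4,5/8]$, no sparse set has mass in $[1/4,5/8]$.

\medskip\noindent\textbf{Step 2: Removing a Maximal Sparse Set.} As in the usual expander decomposition argument, let $E$ be maximal under inclusion among sparse sets of mass at most $1/4$. It may be empty. Let $W$ be its complement in the support of $\pi$, so that $\pi(W)\ge3/4$. We claim that every non-empty $B\subset W$ with $\pi(B)\le\pi(W)/2$ satisfies
\begin{equation}\label{eq:cond}
w(B,W\setminus B)>\pi(B)/4 .
\end{equation}
Otherwise $w(E\cup B,W\setminus B)\le\pi(E)/4+\pi(B)/4$, so $E\cup B$ is sparse. Its mass is at most $\{1+\pi(E)\}/2\le5/8$, and is therefore below $1/4$ by Step~1. This contradicts maximality.

\medskip\noindent\textbf{Step 3: The Expander.} Define a kernel on $W$ by $K_0(x,y)=w(\{x\},\{y\})/\pi(x)$ for $y\ne x$, with the remaining probability assigned to $x$. It is reversible for $\pi(\cdot\mid W)$ and its steps have length at most $2u$. By \eqref{eq:cond} and Cheeger's inequality, the non-trivial eigenvalues of $(I+K_0)/2$ lie in $[0,1-1/64]$. Hence $K=\{(I+K_0)/2\}^{64}$ satisfies (E2), and (E1) with $\varepsilon=128u$. Finally $\pi(B(x,R)\mid W)\le1/3$, which gives (E3).
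\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Consider a finite zero-sum game. The maximiser chooses $f\in\{-1,1\}^S$ and a vertex $a$ of the polytope $\{a\in[-1,1]^S:\pi(a)=0\}$. The minimiser chooses a map $\sigma:S\to S$ with $\rho(\sigma(\theta),\theta)\le u$ for all $\theta$. The payoff is $\sum_\theta\pi(\theta)a(\theta)f(\sigma(\theta))$.

Given a mixed strategy of the minimiser, let $\mu_\theta$ be the law of $\sigma(\theta)$. There is no $(128u,R)$-expander, so by Lemma~\ref{lem:extract} some pair $(a,f)$ violates \eqref{eq:noquery}. By bilinearity, some pair of vertices does. The minimax theorem now gives a random pair $(a,f)$ with expected payoff at least $1/16$ against every $\sigma$. Put
\[
b(\theta)=\min_{x\in S\cap B(\theta,u)}\E\{a(\theta)f(x)\}.
\]
Choosing $\sigma(\theta)$ to attain this minimum shows that $\pi(b)\ge1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}(i)}

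We may assume that $\log N(r)\le c_0n\alpha^2$, since the claim is otherwise trivial. Let $G=4/\alpha$, so that $|g_i|\le G$ and $\lambda=1/(64G^2)$. Write $\E_i$ for expectation given the first $i-1$ messages, and put $D_i=g_i(\theta^*)-\pi_i(g_i)$. Call round $i$ \emph{good} if it has a centre and $\rho(y_i,\theta^*)\le R+2u$. Whether it is good is determined by the first $i-1$ messages.

\medskip\noindent\textbf{Step 1: Drift.} In both kinds of round, the conditional mean of $g_i(\theta^*)$ given the past and $X_i$ is at least $-2$. It is non-negative when $\rho(X_i,\theta^*)\le u$. For a spread round this is Lemma~\ref{lem:query}. For a round with a centre, either $\theta^*\notin B(y_i,R)$ and $g_i(\theta^*)=0$, or $f_i(X_i)=1$. By \eqref{eq:close}, therefore, $\E_ig_i(\theta^*)\ge-2\eta$.

In a spread round, $\pi_i(g_i)=-\pi_i(b_i)\le-1/16$. In a round with a centre,
\[
\E_i\pi_i(g_i)=-2\,\pi_i(B(y_i,R))\;\E_i\ind\{\rho(X_i,y_i)>R+u\}\le0 .
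\]
If such a round is not good, \eqref{eq:close} shows that this quantity is at most $-(1-\eta)/2\le-1/16$. In all cases,
\begin{equation}\label{eq:drift}
\E_iD_i\ge\tfrac1{16}\ind\{\text{round }i\text{ is not good}\}-\tfrac1{128}.
\end{equation}

\noindent\textbf{Step 2: Regret.} Let $W_i=\sum_{\theta\in S}\exp\{\lambda\sum_{j\le i}g_j(\theta)\}$. Hoeffding's lemma gives
\[
\log(W_i/W_{i-1})=\log\pi_i(e^{\lambda g_i})\le\lambda\pi_i(g_i)+\lambda^2G^2/2 .
\]
We also have $W_0=N(r)$ and $\log W_n\ge\lambda\sum_ig_i(\theta^*)$. On every sample path, therefore,
\begin{equation}\label{eq:regret}
\sum_{i=1}^nD_i\le\frac{\log N(r)}\lambda+\frac{n\lambda G^2}2\le\frac n{128}+\frac n{128}.
\end{equation}

\noindent\textbf{Step 3: Conclusion.} If at least $n/2$ rounds are not good, then \eqref{eq:drift} and \eqref{eq:regret} give $\sum_i(\E_iD_i-D_i)\ge n/128$. Since $|D_i|\le2G$, the Azuma--Hoeffding inequality bounds the probability of this event by
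\[
\exp\Big\{-\frac{2(n/128)^2}{n(4G)^2}\Big\}=e^{-c_0n\alpha^2}.
\]
Off this event, more than $n/2$ rounds are good. The centre of any good round then meets the condition in the last line of Algorithm~\ref{alg:int}. Any centre meeting that condition is within $2(R+2u)$ of the centre of a good round. Hence
\[
\rho(\hat\theta,\theta(P))\le3(R+2u)+r=3\,\Xi(128u)+9u+r\le3\,\Xi(C_0r)+C_0r .
\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:ni}(i)}

For all $x,y\in S$ we have $\E\{f_i(x)f_i(y)\}=\frac12\exp(-\|F(x)-F(y)\|_2^2/2)$. Let $\theta\in S$ satisfy $\rho(\theta,\theta^*)>R+u$. By \eqref{eq:close},
\[
\E\{Y_if_i(\theta^*)\}-\E\{Y_if_i(\theta)\}\ge\frac{(1-\eta)e^{-1/2}}2-\frac{e^{-2}+\eta}2\ge\frac15 .
\]
The variables $Y_i\{f_i(\theta^*)-f_i(\theta)\}$ are independent and bounded in absolute value by $6/\alpha$. By Hoeffding's inequality, their sum is non-positive with probability at most $e^{-n\alpha^2/1800}$. A union bound over $\theta$ shows that, with probability at least $1-N(r)e^{-c_0n\alpha^2}$,
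\[
\rho(\hat\theta,\theta(P))\le R+u+r=\Gamma_2(u)+2u+r\le\Gamma_2(C_0r)+C_0r ,
\]
where we used that $\Gamma_2$ is non-decreasing. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Preliminary Results}

For a fixed mechanism, let $M_\mu$ be the law of $Z_{1:n}$ when the users' inputs are independent with law $\mu$. The first lemma is a form of the standard contraction argument \citep{DJW}.

\begin{lemma}\label{lem:KL}
Let $(\mu,\mu')$ be a random pair of laws on a finite input space, taking finitely many values. Suppose that $\E(\mu h-\mu'h)^2\le v$ for every fixed $h$ with $|h|\le1$. If $\mu'$ is deterministic, or if the mechanism is non-interactive, then $\E\,\KL(M_{\mu'}\|M_\mu)\le n\alpha^2v$.
\end{lemma}

\begin{proof}
Fix a user and a history. Let $q(z\mid x)$ be the densities of the channel with respect to a common measure, and let $q_*(z)=\min_xq(z\mid x)$. By privacy we can write, for almost every $z$,
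\[
q(z\mid x)=\tfrac12q_*(z)\{e^\alpha+1+(e^\alpha-1)h_z(x)\},\qquad|h_z|\le1 .
\]
Both output densities are at least $q_*$. The Kullback--Leibler divergence between them is at most the $\chi^2$-divergence, and so at most
\[
\frac{(e^\alpha-1)^2}4\int q_*(z)\,(\mu h_z-\mu'h_z)^2\,\mathrm dz .
\]
Since $\int q_*\le1$ and $(e^\alpha-1)^2\le3\alpha^2$, the expectation of this over $(\mu,\mu')$ is at most $\alpha^2v$. Now apply the chain rule. The history is drawn from $M_{\mu'}$, so it is independent of $\mu$ in the first case. In the second case the channel does not depend on it.
\end{proof}

The next lemma transfers lower bounds from one observation per user to any number.

\begin{lemma}\label{lem:share}
Let $S\subseteq\Theta$ be finite, and for $x\in S$ let $\mu_x$ be a probability measure on $S\cap B(x,r/2)$. Suppose that every $\alpha$-private mechanism with inputs in $S$ and every estimator satisfy
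\[
\max_{x\in S}M_{\mu_x}\{\rho(\hat\theta,x)>R\}\ge p .
\]
Then $\delta_{n,T,\alpha}(r,R)\ge p$ for every $T$. The same holds with non-interactive mechanisms and $\delta^{\NI}_{n,T,\alpha}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Constructing the Model.} Identify $S$ with a cyclic group, and let $m$ be a large integer. A \emph{table} $\tau$ assigns a symbol $\tau_{I,j}\in S$ to each $T$-element set $I\subseteq[m]$ and each $j\in I$. Write $\tau_I=\sum_{j\in I}\tau_{I,j}$. For $x\in S$, let $P_{x,\tau}$ be uniform on the $m+1$ \emph{rows}
\[
(0,x)\qquad\text{and}\qquad\big(j,(\tau_{I,j})_{I\ni j}\big),\quad j\in[m].
\]
The model consists of the $P_{x,\tau}$ for which $\rho(\tau_I,x)\le r/2$ for all $I$. Row $0$ ensures that $\theta(P_{x,\tau})=x$ is well defined.

Call a $T$-tuple of row indices \emph{proper} if its entries are distinct and non-zero. We use the same letter for a proper tuple and its set of entries. A user's tuple fails to be proper with probability at most $T^2/m$. A user with proper tuple $J$ can compute $\tau_J$, which is within $r/2$ of $x$. The model is therefore $(r,T)$-accurate once $\diam(\Theta)\,T^2/m\le r/2$.

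\medskip\noindent\textbf{Step 2: A Random Table.} Fix $x$. Independently for each $I$, draw $\tau_I\sim\mu_x$, and then draw $(\tau_{I,j})_{j\in I}$ uniformly subject to having that sum. Any $T-1$ of these $T$ symbols are independent and uniform.

For $y\in S$, let $\Lambda(y,\cdot)$ be the following law on samples of size $T$. Choose a uniform proper tuple $J$, and fill its rows with independent uniform symbols conditioned on $\tau_J=y$. The kernel $\Lambda$ does not depend on $x$. Every $I\ne J$ has at most $T-1$ elements in $J$, so the rows of the random table at a uniform proper tuple have law $\mu_x\Lambda$. We claim that
\begin{equation}\label{eq:vm}
v_m:=\max_{x\in S}\ \sup_{|h|\le1}\ \E_\tau\big(P_{x,\tau}^{\otimes T}h-\mu_x\Lambda h\big)^2\longrightarrow0\qquad\text{as }m\to\infty .
\end{equation}

\noindent\textbf{Step 3: Proof of \eqref{eq:vm}.} Let $h_J$ be the value of $h$ on the rows indexed by $J$, and let $\bar h$ be the average of $h_J$ over proper $J$. Then $|P_{x,\tau}^{\otimes T}h-\bar h|\le2T^2/m$ and $\E\bar h=\mu_x\Lambda h$. It remains to bound $\Var(\bar h)$, which is the average of $\Cov(h_J,h_{J'})$ over proper $J,J'$. Intersecting pairs contribute at most $T^2/m$.

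For disjoint $J,J'$, let $\mathcal G_{J,J'}$ be generated by all the symbols of those sets $I\subseteq J\cup J'$ that meet both $J$ and $J'$. Consider the other symbols in the rows of $J\cup J'$. Those of $I=J$ appear only in the rows of $J$, and likewise for $I=J'$. Those of a set $I\not\subseteq J\cup J'$ number at most $T-1$, so they are independent and uniform. Hence $h_J$ and $h_{J'}$ are conditionally independent given $\mathcal G_{J,J'}$. By the Cauchy--Schwarz inequality,
\[
\Cov(h_J,h_{J'})\le\Var\{\E(h_J\mid\mathcal G_{J,J'})\}^{1/2}.
\]
Fix $J$, put $l=\lfloor m/T\rfloor-1$, and let $J_1,\dots,J_l$ be proper tuples disjoint from $J$ and from each other. The $\sigma$-fields $\mathcal G_{J,J_1},\dots,\mathcal G_{J,J_l}$ involve different sets $I$, so they are independent. Bessel's inequality gives
\[
\sum_{i=1}^l\Var\{\E(h_J\mid\mathcal G_{J,J_i})\}\le\Var(h_J)\le1 .
\]
The average of $\Cov(h_J,h_{J_i})$ over $i$ is therefore at most $l^{-1/2}$. If $(J_1,\dots,J_l)$ is chosen uniformly, each $J_i$ is uniform among the proper tuples disjoint from $J$. Thus $\Var(\bar h)\le T^2/m+l^{-1/2}$, which proves \eqref{eq:vm}.

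\medskip\noindent\textbf{Step 4: Conclusion.} Take any mechanism and estimator for the model of Step~1. Applying $\Lambda$ first gives an $\alpha$-private mechanism with inputs in $S$, which is non-interactive if the original is. By hypothesis, some $x$ has $M_{\mu_x\Lambda}\{\rho(\hat\theta,x)>R\}\ge p$. Lemma~\ref{lem:KL} with $\mu'=\mu_x\Lambda$ and $\mu=P_{x,\tau}^{\otimes T}$ yields a table in the model with $\KL(M_{\mu'}\|M_\mu)\le nv_m$. By Pinsker's inequality, the failure probability under that $P_{x,\tau}$ is at least $p-\sqrt{nv_m}$. Let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $S$ and $(\mu_x)_{x\in S}$ be as in the first sentence of Lemma~\ref{lem:share}.

(a) Let $\pi$ be a probability measure on $S$ satisfying (E3). If $\Var_{x\sim\pi}(\mu_xh)\le v$ for all $|h|\le1$, then $\delta_{n,T,\alpha}(r,R)\ge\frac14e^{-2n\alpha^2v}$.

(b) Let $\nu$ be a probability measure on pairs $(x,y)\in S^2$ with $\rho(x,y)>2R$. If $\E_\nu(\mu_xh-\mu_yh)^2\le v$ for all $|h|\le1$, then $\delta^{\NI}_{n,T,\alpha}(r,R)\ge\frac14e^{-n\alpha^2v}$.
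\end{lemma}

\begin{proof}
By Lemma~\ref{lem:share}, it suffices to treat mechanisms with inputs in $S$.

(a) Let $\mu'=\sum_x\pi(x)\mu_x$. Compare the two laws $\pi(x)M_{\mu'}(\mathrm dz)$ and $\pi(x)M_{\mu_x}(\mathrm dz)$ of the pair $(x,Z_{1:n})$. By Lemma~\ref{lem:KL}, the divergence of the first from the second is at most $n\alpha^2v$. Let $p_0$ and $p_1$ be the probabilities that they give to $\{\rho(\hat\theta,x)>R\}$. Under the first law $\hat\theta$ is independent of $x$, so $p_0\ge1/2$ by (E3). The data processing inequality gives $n\alpha^2v\ge p_0\log(1/p_1)-\log2$. Hence $p_1\ge\frac14e^{-2n\alpha^2v}$.

(b) By Lemma~\ref{lem:KL}, some pair with $\rho(x,y)>2R$ has $\KL(M_{\mu_y}\|M_{\mu_x})\le n\alpha^2v$. The balls $B(x,R)$ and $B(y,R)$ are disjoint. By the Bretagnolle--Huber inequality \citep[Chapter~2]{Tsybakov}, the failure probabilities under $x$ and $y$ sum to at least $\frac12e^{-n\alpha^2v}$.
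\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}(ii)}

Let $(\pi,K)$ be an $(r/(2t),R)$-expander, and put $\mu_x=K^t(x,\cdot)$. By (E1), $\mu_x$ is supported on $B(x,r/2)$. By (E2), $\Var_\pi(K^th)\le4^{-t}$ when $|h|\le1$. Apply Lemma~\ref{lem:generic}(a). \qed

\subsection{Proof of Theorem~\ref{thm:ni}(ii)}

Let $\varepsilon=r/(2t)$. Call a pair \emph{near} if its distance is at most $\varepsilon$, and \emph{far} if its distance exceeds $2R$. Since $2R<\Gamma_k(\varepsilon)$, there is a finite $S$ with no map $F:S\to\ell_2$ that sends near pairs to distance at most $1$ and far pairs to distance at least $k$.

\medskip\noindent\textbf{Step 1: A Poincar\'e Inequality.} For $F:S\to\ell_2$, write $D_F(x,y)=\|F(x)-F(y)\|_2^2$. List the values of $D_F$ on the near pairs and then on the far pairs. As $F$ varies, these lists form a convex cone. It is disjoint from the open convex set $(-\infty,1)^{\mathrm{near}}\times(k^2,\infty)^{\mathrm{far}}$. Some non-zero linear functional is therefore non-positive on the cone and non-negative on the open set.

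The second property forces the functional to have the form $D\mapsto\nu(D)-\nu_0(D)$. Here $\nu$ and $\nu_0$ are non-negative measures on the far and near pairs, and the mass of $\nu_0$ is at most $k^2$ times that of $\nu$. In particular $\nu\ne0$, and we normalise it to be a probability measure. Symmetrise $\nu_0$, divide it by $2k^2$, and add mass uniformly on the diagonal of $S^2$ to obtain a probability measure $w$. Then
\begin{equation}\label{eq:poincare}
\nu(D_F)\le2k^2\,w(D_F)\qquad\text{for all }F .
\end{equation}

\noindent\textbf{Step 2: Smoothing.} The marginal $\pi$ of $w$ has full support. Put $K_0(x,y)=w(x,y)/\pi(x)$ and $K=(I+K_0)/2$. The kernel $K$ is $\pi$-reversible, has spectrum in $[0,1]$, and takes steps of length at most $\varepsilon$. So $\mu_x=K^t(x,\cdot)$ is supported on $B(x,r/2)$. For $|h|\le1$ and the real-valued map $F=K^th$,
\[
w(D_F)=4\langle K^th,(I-K)K^th\rangle_\pi\le4\max_{0\le z\le1}z^{2t}(1-z)\le\frac2t .
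\]
By \eqref{eq:poincare}, $\E_\nu(\mu_xh-\mu_yh)^2\le4k^2/t$. Apply Lemma~\ref{lem:generic}(b). \qed

\section{Proofs of Results in Section~\ref{sec:law}}\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(i) If $\Xi(\varepsilon)\le B\varepsilon$ throughout the family, Theorem~\ref{thm:int}(i) gives the law with $a=c_0$ and $A=C_0(3B+1)$. Conversely, assume the law and fix $t$ with $2\cdot4^{-t}<a$. Suppose that $\Xi(\varepsilon)>2At\varepsilon$, and put $r=2t\varepsilon$. Theorem~\ref{thm:int}(ii) with $R=Ar$ gives
\[
\tfrac14\exp(-2\cdot4^{-t}n\alpha^2)\le N(r)\,e^{-an\alpha^2}
\]
for all $n$, which is false for large $n$. Hence $\Xi(\varepsilon)\le2At\varepsilon$. When $a=c_0$, we can take $t$ to be an absolute constant.

(ii) Sufficiency follows from Theorem~\ref{thm:ni}(i). For necessity, repeat the argument above using Theorem~\ref{thm:ni}(ii) and an integer $t_k>4k^2/a$. It gives
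\begin{equation}\label{eq:allk}
\Gamma_k(\varepsilon)\le4At_k\varepsilon\qquad\text{for every }k\ge2 .
\end{equation}

(iii) Let $F$ be a coarse embedding of the Banach space $\mathbb X$ into a Hilbert space. We may assume that $\omega_+(1)>0$. Choose $B$ with $\omega_-(B)\ge2\omega_+(1)$. The map $x\mapsto F(x/\varepsilon)/\omega_+(1)$ shows that $\Gamma_2(\varepsilon)\le B\varepsilon$, so (ii) applies.

Conversely, assume the law, and put $R_k=4At_k+1$. By \eqref{eq:allk}, each finite $S\subset\mathbb X$ has a map as in Definition~\ref{def:hil} with $\varepsilon=1$ and $R=R_k$. Its squared distances satisfy $D_S(x,y)\le\lceil\|x-y\|\rceil^2$ once $S$ contains $\lceil\|x-y\|\rceil+1$ equally spaced points from $x$ to $y$. Take the pointwise limit of $D_S$ along an ultrafilter refining the inclusion order. The limit is a kernel of negative type, and so equals $\|F_k(x)-F_k(y)\|^2$ for a map $F_k$ from $\mathbb X$ into a Hilbert space \citep{Schoenberg}. Now let
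\[
F=\bigoplus_{j\ge1}2^{-j}\{F_{4^j}-F_{4^j}(0)\}.
\]
Then $\|F(x)-F(y)\|\le\lceil\|x-y\|\rceil$, and $\|F(x)-F(y)\|\ge2^j$ whenever $\|x-y\|>R_{4^j}$. So $F$ is a coarse embedding.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radii}]
(i) For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically into a Hilbert space \citep{Schoenberg}. Dividing the embedding by $\varepsilon^{p/2}$ gives $\Gamma_2(\varepsilon)\le2^{2/p}\varepsilon\le4\varepsilon$.

(ii) and (iii) We use the interpolation argument that \citet{AT} attribute to V.~Lafforgue. Let $(\pi,K)$ be an $(\varepsilon,R)$-expander in a subset of a normed space $\mathbb X$. Let $\Pi$ denote averaging under $\pi$, and let $\iota$ be the identity map on the support of $\pi$. Suppose that $K^t-\Pi$ has norm at most $1/2$ on $L_p(\pi;\mathbb X)$. In that space,
\[
\|\iota-\Pi\iota\|\le\|\iota-K^t\iota\|+\|(K^t-\Pi)(\iota-\Pi\iota)\|\le t\varepsilon+\tfrac12\|\iota-\Pi\iota\| .
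\]
Two independent draws from $\pi$ are thus at mean distance at most $4t\varepsilon$. By (E3), their mean distance is at least $R/2$. Hence $R\le8t\varepsilon$.

On scalar functions, $K^t-\Pi$ has norm at most $2^{-t}$ on $L_2(\pi)$ and at most $2$ on $L_\infty(\pi)$. By the Riesz--Thorin theorem, its norm on $L_p(\pi)$ is at most $2^{1-2t/p}$. By Fubini's theorem, the same bound holds on $L_p(\pi;L_p)$. Taking $t=\lceil p\rceil$ proves (ii).

In dimension $d$, John's theorem gives a Euclidean norm within a factor $\sqrt d$ of the given one. This yields the bound on $\Gamma_2$. It also shows that $K^t-\Pi$ has norm at most $\sqrt d\,2^{-t}$ on $L_2(\pi;\mathbb X)$. Taking $t=\lceil\log_2(2\sqrt d)\rceil$ proves (iii).

(iv) Let $S$ be an $\varepsilon$-net of size $N(\varepsilon)$. By \citet{Bourgain}, there is $F_0:S\to\ell_2$ with $\rho(x,y)/D\le\|F_0(x)-F_0(y)\|_2\le\rho(x,y)$, where $D\lesssim\log(2N(\varepsilon))$. Compose $F_0/(3\varepsilon)$ with a nearest-point map onto $S$. This shows that $\Gamma_2(\varepsilon)\le(6D+2)\varepsilon$.
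\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
Take $r=2\mathcal R_{T,1,\infty}(\rho^2)^{1/2}+C(n\alpha^2)^{-\beta}$, with $C$ large enough that $\log N(r)\le an\alpha^2/2$. The model is $(r,T)$-accurate, and \eqref{eq:risk} gives the upper bound. Corollary~2 of \citet{KBY} states that, whenever $N(2\Delta)>1$,
\[
\mathcal R_{n,T,\alpha}(\rho^2)\ge\frac{\Delta^2}2\Big(1-\frac{12n\alpha^2+\log2}{\log N(2\Delta)}\Big).
\]
Taking $\Delta$ to be a small multiple of $(n\alpha^2)^{-\beta}$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Write a user's sample mean as $\theta+\xi$, and let $\tilde\theta$ keep its $s$ entries of largest absolute value. This is a closest $s$-sparse vector, so $\|\tilde\theta-\theta\|_2^2\le2\langle\xi,\tilde\theta-\theta\rangle$. Hence, for any $y>0$,
\[
\|\tilde\theta-\theta\|_2^2\le4\max_{|J|\le2s}\sum_{j\in J}\xi_j^2\le8sy+4\sum_{j=1}^d(\xi_j^2-y)_+ .
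\]
Hoeffding's inequality gives $\E(\xi_j^2-y)_+\le4e^{-Ty/2}/T$. With $y=2\log(ed/s)/T$ we obtain $\E\|\tilde\theta-\theta\|_2^2\le25s\log(ed/s)/T$. The model is therefore $(r,T)$-accurate for
\[
r=5\sqrt{s\log(ed/s)/T}+\sqrt s\,e^{-c_0n\alpha^2/(4s)} .
\]
When $C$ is large enough,
\[
N(r)\le(ed/s)^s(1+\sqrt s/r)^s\le(2ed/s)^se^{c_0n\alpha^2/4}\le e^{c_0n\alpha^2/2}.
\]
Since $\diam(\Theta)^2\le4s$, the claim follows from Theorem~\ref{thm:ni}(i) and Proposition~\ref{prop:radii}(i).
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\textbf{Step 1: Quotients of the Cube.} For a subspace $V\subseteq\mathbb F_2^L$, let $\Theta_V=\mathbb F_2^L/V^\perp$, with metric $\rho(x,y)=\min\{|w|:w\in x-y+V^\perp\}$. This space has $|V|$ points and diameter at most $L$. Its characters are $\chi_v(x)=(-1)^{v\cdot x}$ for $v\in V$.

Let $K_V$ be the walk that stays put with probability $1/2$ and otherwise flips a uniformly chosen co-ordinate. It is reversible for the uniform law, and $K_V\chi_v=(1-|v|/L)\chi_v$. Given $r\ge2$, put $t=\lfloor r/2\rfloor\ge r/4$ and $\mu_x=K_V^t(x,\cdot)$. Then $\mu_x$ is supported on $B(x,r/2)$.

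\medskip\noindent\textbf{Step 2: The Three Spaces.} We use the standard existence of bipartite expanders \citep[see][]{SS}. There are absolute constants $D\ge2$ and $\gamma\in(0,1/10]$ such that, for large $L$, some bipartite graph has the following properties. It has $L$ left vertices of degree $D$ and $\lfloor L/2\rfloor$ right vertices, and every set of $j\le\gamma L$ left vertices has at least $3Dj/4$ neighbours. At least $Dj/2$ of those neighbours are then joined to the set by exactly one edge. So the adjacency matrix $H\in\mathbb F_2^{\lfloor L/2\rfloor\times L}$ satisfies
\begin{equation}\label{eq:H}
|Hw|\le D|w|\ \text{ for all }w,\qquad|Hw|\ge|w|\ \text{ whenever }|w|\le\gamma L .
\end{equation}
Let $V_0$ be the row space of $H$. Any $\lfloor\gamma L\rfloor$ columns of $H$ are independent, so $\lfloor\gamma L\rfloor\le\dim V_0\le L/2$. A Hamming ball of radius $L/10$ has at most $2^{0.47L}$ points. Hence some $v_0$ lies at distance more than $\gamma L$ from $V_0$.

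Let $V_1=\mathbb F_2^L$ and $V_2=V_0\cup(v_0+V_0)$. Let $V_3$ be a linear code of dimension at least $L/2$ and minimum distance at least $\gamma L$, which exists by the Gilbert--Varshamov bound. Put $\Theta_j=\Theta_{V_j}$.

Choose $c_1\le\gamma/4$ small enough that Hamming balls of radius $c_1L$ have at most $2^{\gamma L/4}$ points. Each $\Theta_j$ has between $2^{\lfloor\gamma L\rfloor}$ and $2^L$ points. For large $L$, a ball of radius $c_1L$ therefore contains at most a fraction $2^{-\gamma L/2}$ of them. This gives the entropy bounds. Part (i) follows from Proposition~\ref{prop:radii}(i), since $\Theta_1$ is a subset of $\ell_1$.

\medskip\noindent\textbf{Step 3: The Space $\Theta_3$.} The non-trivial eigenvalues of $K_{V_3}$ lie in $[0,1-\gamma]$. The uniform law and the kernel $K_{V_3}^{\lceil1/\gamma\rceil}$ thus form a $(\lceil1/\gamma\rceil,c_1L)$-expander. Moreover, for uniform $x$ and $|h|\le1$, we have $\Var(\mu_xh)\le e^{-2\gamma t}\le e^{-c_1r}$. Lemma~\ref{lem:generic}(a) proves (iii).

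\medskip\noindent\textbf{Step 4: The Lower Bound on $\Theta_2$.} Since $v_0\notin V_0$, there is $z\in V_0^\perp=\ker H$ with $v_0\cdot z=1$. The coset $z+V_2^\perp$ consists of non-zero elements of $\ker H$. By \eqref{eq:H} they all have weight above $\gamma L$. Hence $\rho(x,x+z)>\gamma L\ge2c_1L$ for every $x$.

Expand a function with $|h|\le1$ as $h=\sum_{v\in V_2}\hat h(v)\chi_v$. The characters with $v\in V_0$ are unchanged by adding $z$, and the others change sign. Therefore
\[
\mu_xh-\mu_{x+z}h=2\sum_{v\in v_0+V_0}\hat h(v)\,(1-|v|/L)^t\,\chi_v(x).
\]
Every $v$ in this sum has $|v|>\gamma L$. By Parseval's identity, the mean square over uniform $x$ is at most $4e^{-2\gamma t}\le4e^{-c_1r}$. Lemma~\ref{lem:generic}(b) gives the lower bound in (ii).

\medskip\noindent\textbf{Step 5: The Expansion Radius of $\Theta_2$.} Let $(\pi,K)$ be any $(\varepsilon,R)$-expander in $\Theta_2$, and put $\Delta=128D\varepsilon$. We show that $R\le2\Delta/\gamma$. If $2\Delta>\gamma L$, this holds because $R\le L$. Assume then that $2\Delta\le\gamma L$, and suppose for a contradiction that $R\ge\Delta$.

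Let $U,U'$ be independent with law $\pi$, and let $U''\sim K(U,\cdot)$. By (E2), every function $h$ satisfies
\begin{equation}\label{eq:gap}
\E\{h(U)-h(U'')\}^2\ge\Var_\pi(h)=\tfrac12\E\{h(U)-h(U')\}^2 .
\end{equation}
The syndrome $Hx$ is well defined on $\Theta_2$, because $V_2^\perp\subseteq\ker H$. Apply \eqref{eq:gap} to each of its co-ordinates and use \eqref{eq:H}. This gives $\E|HU-HU'|\le2D\varepsilon$. By Markov's inequality, there is $x_0$ such that
\[
W=\{x\in\Theta_2:|Hx-Hx_0|\le64D\varepsilon\}\qquad\text{has}\qquad\pi(W)\ge31/32 .
\]
For $x,y\in W$ we have $|Hx-Hy|\le\Delta$. By \eqref{eq:H}, either $\rho(x,y)\le\Delta$ or $\rho(x,y)>\gamma L$. As $2\Delta\le\gamma L$, the relation $\rho(x,y)\le\Delta$ is an equivalence relation on $W$.

By (E3), each class has mass at most $1/2$. So some union $E$ of classes has $1/4\le\pi(E)\le1/2$: take a single class of mass at least $1/4$ if there is one, and otherwise add classes until the mass reaches $1/4$. A step of length at most $\varepsilon$ that leaves $E$ must also leave $W$. Hence $\Prob(U\in E,U''\notin E)\le1/32$. On the other hand, reversibility and \eqref{eq:gap} with $h=\ind_E$ give
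\[
\Prob(U\in E,U''\notin E)\ge\tfrac12\pi(E)\{1-\pi(E)\}\ge\tfrac3{32}.
\]
This is a contradiction. Thus $\Xi(\varepsilon)\le256D\varepsilon/\gamma$, and the theorem holds with $C_1=256D/\gamma$. \qed

\end{document}
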